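\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title{Dynamical delocalization in every dimension for band matrices with imprimitive variance matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider hermitian random band matrices on $\Z^d$ of fixed band width. The entries are independent, and their laws are translation invariant, H\"older continuous and have all moments. We prove that if the matrix of variances is imprimitive, then the spectral projection onto the negative energies cannot decay faster, in mean square, than a power of the distance. Consequently the expectation of a finite moment of the position is unbounded in time, for wave packets with energies in any neighbourhood of zero. This holds in every dimension and for every strength of the disorder.
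\end{abstract}

\section{Model and results}

The local semicircle law for generalized Wigner matrices \cite{EKYY} requires some control on the spectrum of the variance matrix near $-1$. Ajanki, Erd\H{o}s and Kr\"uger \cite{AEK} showed that an isolated eigenvalue at $-1$ does no harm. An irreducible stochastic variance matrix has this eigenvalue exactly when it is imprimitive, that is, when the indices split into two classes and
\begin{equation}\label{block}
H=\begin{bmatrix}0&X^*\\ X&0\end{bmatrix}.
\end{equation}
General variance matrices were introduced with band matrices in mind, and there the central question is localization. We show that for this question imprimitivity is decisive. For translation invariant band matrices with regular entries it rules out dynamical localization at the centre of the spectrum.

Let $d\ge1$ and let $H=(h_{xy})_{x,y\in\Z^d}$ be a real symmetric or complex hermitian random matrix. Its entries are independent up to the constraint $H=H^*$, and the law of $h_{xy}$ depends only on $y-x$. We put $s_{xy}:=\E|h_{xy}|^2$ and call $S=(s_{xy})$ the variance matrix, although the entries need not be centred. We make three assumptions.
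\begin{itemize}
\item[(A1)] {\bf Band structure:} The set $\mathcal V:=\{v:s_{0v}>0\}$ is finite and not empty, and all moments of the entries are finite.
\item[(A2)] {\bf Imprimitivity:} For some $\kappa\in\Z^d$ the function $f(x):=(-1)^{\kappa\cdot x}$ equals $-1$ on $\mathcal V$.
\item[(A3)] {\bf H\"older continuity:} There are $0<\alpha\le1$ and $C<\infty$ such that
\[
\Prob\{|h_{0v}-\zeta|\le t\}\le Ct^\alpha\qquad\text{for all }v\in\mathcal V,\ \zeta\in\C,\ t>0 .
\]
\end{itemize}
If $S$ is irreducible and normalized to be stochastic, then Fourier transformation shows that (A2) is equivalent to $-1\in\mathrm{Spec}(S)$. We need neither irreducibility nor the normalization. Examples are the nearest neighbour random hopping model with Gaussian or uniformly distributed amplitudes, and the random flux model, whose amplitudes are uniform on the unit circle.

We call $x$ even if $f(x)=1$ and odd otherwise. With respect to this splitting $H$ has the form \eqref{block}; equivalently $fHf=-H$. Almost surely $H$ is essentially self-adjoint on finitely supported vectors and has trivial kernel (see Section \ref{sec:res}). We study the Fermi projection at the band centre and its mean square tail,
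\[
P:=\mathbf 1_{(-\infty,0)}(H),\qquad \Theta(m):=\sum_{|x|>m}\E|P_{x0}|^2 .
\]
Here and below $|x|$ is the maximum norm. The lower left block of $1-2P$ is the unitary factor in the polar decomposition of $X$.

\begin{theorem}\label{thm:main}
For every $d\ge1$ there is $q=q(d)<\infty$ with the following property. If $H$ satisfies (A1)--(A3), then there is $c>0$, depending on the law of $H$, such that
\begin{equation}\label{main}
\Theta(m)\ge c\,m^{-q}\qquad\text{for all }m\ge1 .
\end{equation}
\end{theorem}

\begin{corollary}[Dynamical delocalization]\label{cor:dyn}
Assume (A1)--(A3). Let $\varphi$ be a bounded even Borel function which equals $1$ in a neighbourhood of zero, and let $\psi_t:=\ee^{-\ii tH}\varphi(H)\delta_0$. Then for every $p>0$ there is $c>0$ such that, for all large $T$,
\[
\sup_{0\le t\le T}\ \E\sum_x|x|^p\,|\psi_t(x)|^2\ \ge\ c\,(\log T)^{p/q-3}.
\]
In particular the moments of order $p>3q$ are unbounded.
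\end{corollary}

The exponent $q$ produced by the proof is very large. We claim nothing about the second moment, the spectral type, or growth faster than logarithmic.

Without (A2) both statements can fail. Strong diagonal disorder gives localization in every dimension, with exponential decay of the Fermi projection \cite{AM,AG}. For localization of one-dimensional band matrices see \cite{Sch}.

The special role of the band centre for matrices of the form \eqref{block} has been discussed since Dyson's work on the disordered chain \cite{Dy}. Physicists have predicted delocalization at zero energy for an odd number of coupled chains \cite{BMSA}, in two dimensions \cite{GW,Ga}, and in three dimensions regardless of the disorder strength \cite{FC}. The idea that a symmetry of the ensemble can forbid localization for topological reasons is developed in \cite{FHEA}, and is related to the theorem of Lieb, Schultz and Mattis \cite{LSM}.

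On the mathematical side, localization on strips at all non-zero energies is proved in \cite{Sh}, and logarithmic transport in the random hopping chain is studied in \cite{MSB}. Localization near the spectral edges for certain random magnetic fields on $\Z^2$ is proved in \cite{EH}. The closest results in spirit are the proofs of dynamical delocalization for Landau Hamiltonians \cite{GKS} and Chern insulators \cite{PRR}. They are two-dimensional, and they use a jump of the Hall conductance together with a Wegner estimate. Here the Hall conductance vanishes, and Dyson's chain shows that the integrated density of states need not be H\"older continuous at zero. Absolutely continuous spectrum for the Anderson model in $d\ge3$ was recently announced in \cite{OAI}. That is a much stronger form of delocalization, but it concerns weak disorder. We know of no earlier proof of \eqref{main}, or of the divergence of a finite moment, for the present models in $d\ge3$.

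The proof starts from the identity $fPf=1-P$. Like the balancing identity of \cite{AEK}, it comes from the pairing of the energies $\pm E$. It says that $P$ carries exactly half a state per site. Suppose that $P$ decays quickly. We splice together $d+1$ independent copies of $H$ to obtain a family of matrices indexed by $s\in\R^d$, in which a lattice shift of $s$ translates the matrix. This family defines a vector bundle over the torus $\R^d/\Z^d$ with Chern number $1/2$, which is impossible.

Rank estimates (Section \ref{sec:res}) make this possible. They confine the jumps of the family to small regions of space, which can be avoided (Section \ref{sec:top}), and they reduce the number of random matrices to be controlled to a power of the length scale (Section \ref{sec:fam}). They do not apply to exponentially small energies. These are excluded in Section \ref{sec:deep} by the van den Berg--Kesten--Reimer inequality.

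\section{Three lemmas on the resolvent}\label{sec:res}

An \emph{edge} is an unordered pair $\{x,y\}$ with $y-x\in\mathcal V$. For $y\in\R^d$ let $B_r(y):=\{x\in\Z^d:|x-y|\le r\}$, and put $B_r:=B_r(0)$. We write $\chi_\Lambda$ for the projection onto $\ell^2(\Lambda)$, $H_\Lambda$ for the restriction of $H$ to $\Lambda$, $\tau_v$ for the translation by $v\in\Z^d$, and $\norm{\cdot}_2$ for the Hilbert--Schmidt norm. Constants $C,c$ may depend on the law of $H$ and on fixed exponents and functions, but not on the length, energy or time scales.

By (A1) the variable $K_r:=\max_{x,y\in B_r}|h_{xy}|$ satisfies
\begin{equation}\label{K}
\E K_r^p\le C_p\,r^d\qquad\text{for all }p,r\ge1 .
\end{equation}
Let $\varrho_r:\Z^d\to[0,1]$ equal $1$ on $B_{r/2}$, vanish outside $B_r$ and have Lipschitz constant $2/r$. For large $r$ we have $\norm{[H,\varrho_r]}\le CK_{2r}/r$, and this tends to zero almost surely. If $u\in\ell^2$ solves $Hu=\pm\ii u$, then $\norm{\varrho_ru}\le\norm{(H\mp\ii)\varrho_ru}=\norm{[H,\varrho_r]u}$, so $u=0$. This proves essential self-adjointness.

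We use the density of states $\nu(I):=\E\,\mathbf 1_I(H)_{00}$ and the positive contraction
\[
F(\eta):=\frac{\eta^2}{H^2+\eta^2}=\eta\,\mathrm{Im}\frac1{H-\ii\eta}\,,\qquad\eta>0 .
\]
The first lemma is the logarithmic bound of Craig and Simon \cite{CS}. It implies that $\ker H=\{0\}$ almost surely.

\begin{lemma}\label{lem:CS}
Assume (A1)--(A3). For $0<\eta\le1/2$ we have
\[
\nu([-\eta,\eta])+\E F_{00}(\eta)\le C/|\log\eta| .
\]
\end{lemma}

\begin{proof}
Let $v$ be the lexicographically largest element of $\mathcal V$, and let $A:=(h_{x,y+v})_{x,y\in B_r}$. This matrix is triangular with diagonal entries $h_{x,x+v}$. Its singular values $\sigma_j$ therefore satisfy
\[
|\log\eta|\cdot\#\{j:\sigma_j<\eta\}\le\sum_j\log_+\sigma_j-\log|\det A|\le\norm A_2^2-\sum_{x\in B_r}\log|h_{x,x+v}| .
\]
By (A1) and (A3) the right side has expectation at most $C|B_r|$.

The matrices $AA^*$ and $H_{B_r}^2$ differ by rank $O(r^{d-1})$. So do the resolvents of $H$ and $H_{B_r}\oplus H_{B_r^c}$, whence the mean eigenvalue distribution of $H_{B_r}$ converges weakly to $\nu$. Thus $\nu((-\eta,\eta))\le C/|\log\eta|$ for $0<\eta<1$. Both claims follow, since $\E F_{00}(\eta)\le\nu((-\sqrt\eta,\sqrt\eta))+\eta$.
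\end{proof}

The second lemma says that states of low energy rarely occupy both ends of an edge.

\begin{lemma}\label{lem:edge}
Assume (A1)--(A3). For every edge $\{x,y\}$ and every $\eta>0$,
\[
\Prob\{F_{xx}(\eta)F_{yy}(\eta)>\eta\}\le C\eta^{\alpha/2}.
\]
\end{lemma}

\begin{proof}
Let $H'$ be the restriction of $H$ to the complement of $\{x,y\}$. The imaginary part of $(H'-\ii\eta)^{-1}$ commutes with $f$, and the real part anticommutes with $f$. The columns $H\delta_x$ and $H\delta_y$ are supported on sites of opposite parity. Hence, by Schur's formula, the block of $(H-\ii\eta)^{-1}$ on $\{x,y\}$ is the inverse of
\[
\begin{bmatrix}-\ii a&h_{xy}-\zeta\\ \overline{h_{xy}-\zeta}&-\ii b\end{bmatrix},
\]
where $a,b>0$ and $\zeta\in\C$ are independent of $h_{xy}$. It follows that
\[
F_{xx}F_{yy}=\frac{\eta^2ab}{(ab+|h_{xy}-\zeta|^2)^2}\le\frac{\eta^2}{4|h_{xy}-\zeta|^2}\,,
\]
and (A3) gives the claim.
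\end{proof}

From now on $N$ is a large integer, and
\begin{equation}\label{scales}
\mu:=N^{d+2},\qquad L:=N^{2d+4}.
\end{equation}
We approximate $\mathbf 1_{(-\infty,0)}$ by a variant of Newman's rational function \cite{Ne}:
\[
\rho(E):=\frac{\mathfrak p(-E)}{\mathfrak p(E)+\mathfrak p(-E)}\,,\qquad \mathfrak p(E):=\prod_{j=-\mu}^{\mu}(E+2^j)^{2N}.
\]
On the real line $0\le\rho\le1$ and $\rho(-E)=1-\rho(E)$. The poles of $\rho$ are not real, and their number, with multiplicity, is at most $k:=5N^{d+3}$.

A \emph{finite configuration} is a hermitian matrix $H'$ with finitely many non-zero entries, all of them on edges. It satisfies $f\rho(H')f=1-\rho(H')$. We measure the dependence of $\rho(H)$ on distant entries by
\[
\beta_R(x;H):=\sup_{H'}\norm{(\rho(H')-\rho(H))\delta_x}^2 ,
\]
where the supremum runs over \emph{all} finite configurations that agree with $H$ on $B_R(x)\times B_R(x)$. By continuity it can be taken over a countable set, so it is measurable.

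\begin{lemma}\label{lem:rank}
Assume (A1) and (A2).
\begin{itemize}
\item[(i)] $\norm{(\rho(H)-P)\delta_x}^2\le9^{-N}+2F_{xx}(2^{-\mu})+4^{-\mu}\norm{H\delta_x}^2$.
\item[(ii)] If two finite configurations $H',H''$ differ on at most $j$ edges, then $\rho(H')-\rho(H'')$ has rank at most $2jk$.
\item[(iii)] $\E\,\beta_R(x;H)\le Ck/R$ for all $R\ge2$.
\end{itemize}
\end{lemma}

\begin{proof}
If $2^{-\mu}\le E\le2^\mu$, then all ratios $|E-2^j|/(E+2^j)$ are at most $1$, and one of them is at most $1/3$. So $\rho(E)=1-\rho(-E)\le9^{-N}$. For all other energies $|\rho-\mathbf 1_{(-\infty,0)}|\le1$, and (i) follows from the spectral theorem.

For (ii), differentiate the resolvent identity $n-1$ times in $z$. This shows that the range of $(H'-z)^{-n}-(H''-z)^{-n}$ lies in the span of the spaces $(H'-z)^{-i}\,\mathrm{Ran}(H'-H'')$, $1\le i\le n$. Now expand $\rho$ in partial fractions.

For (iii), let $\Lambda:=B_{R/2}$ and let $\partial\Lambda$ be the set of points of $\Lambda$ joined by an edge to $\Lambda^c$. Let $\mathcal S$ be the span of the vectors $(H_\Lambda-z)^{-i}\delta_y$, where $y\in\partial\Lambda$, $z$ is a pole of $\rho$, and $i\ge1$ is at most the multiplicity of $z$. Then $\dim\mathcal S\le k|\partial\Lambda|$.

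Suppose that $H'$ is $H$ itself, or a finite configuration with $H'_\Lambda=H_\Lambda$. Then
\[
\chi_\Lambda(H'-z)^{-1}-(H_\Lambda-z)^{-1}\chi_\Lambda=-(H_\Lambda-z)^{-1}\chi_{\partial\Lambda}H'\chi_{\Lambda^c}(H'-z)^{-1}.
\]
As before, the range of $\chi_\Lambda\rho(H')-\rho(H_\Lambda)\chi_\Lambda$ lies in $\mathcal S$. This operator has norm at most $2$, and $\mathcal S$ does not depend on $H'$. Taking adjoints we get $\norm{(\rho(H')-\rho(H_\Lambda))\delta_x}\le2\norm{\pi_{\mathcal S}\delta_x}$ for $x\in\Lambda$, where $\pi_{\mathcal S}$ is the orthogonal projection onto $\mathcal S$. Since $\Lambda\subset B_R(x)$ for such $x$,
\[
\sum_{x\in\Lambda}\beta_R(x;H)\le16\sum_{x\in\Lambda}\norm{\pi_{\mathcal S}\delta_x}^2\le16k|\partial\Lambda| .
\]
All terms on the left have the same expectation, and $|\partial\Lambda|\le C|\Lambda|/R$.
\end{proof}

\section{Two topological lemmas}\label{sec:top}

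This section is deterministic, and $d$ is assumed to be even. For a smooth map $\Gamma$ from $\R^d$ to the orthogonal projections of a finite-dimensional space, the top Chern--Weil form of the Chern character is
\[
\omega(\Gamma):=\frac1{(d/2)!}\Big(\frac{\ii}{2\pi}\Big)^{d/2}\mathrm{Tr}\,\big[\Gamma(\dd\Gamma)^d\big].
\]
We use two classical facts.
\begin{itemize}
\item[(T1)] The sphere $S^d$ carries a complex vector bundle whose Chern character has integral $1$ (Bott periodicity, see \cite{AH}). Thus for some $g$ there is a smooth projection-valued map $\Pi:\R^d\to\C^{g\times g}$, equal to a constant $\Pi_0$ for $|x|\ge1$, with $\int\omega(\Pi)=1$.
\item[(T2)] For every complex vector bundle over $\R^d/\Z^d$ the integral of the Chern character is an integer. Indeed, it is the index of a twisted Dirac operator on the flat torus \cite{AS}.
\end{itemize}
For $y\in\R^d$ let $Q_y$ act on $\ell^2(\Z^d)\otimes\C^g$ as multiplication by $\Pi((x-y)/N)-\Pi_0$. It has norm at most $1$ and is supported on $B_N(y)$. Operators on $\ell^2(\Z^d)$ act on the first factor. Testing an almost local operator against a Bott projection is a familiar device in the theory of almost commuting matrices, cf.\ \cite{EL}.

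A family of operators $A(s)$, $s\in\R^d$, is called \emph{covariant} if $A(s+v)=\tau_vA(s)\tau_v^*$ for all $v\in\Z^d$.

\begin{lemma}\label{lem:parity}
Let $y:\R^d\to\R^d$ be continuous, with $y(s+v)=y(s)+v$ for $v\in\Z^d$. Let $Y(s)$ be a continuous covariant family on $\ell^2(\Z^d)$ with $0\le Y\le1$ and $fYf=1-Y$. Suppose that, for some $R$, the matrix $Y(s)-\frac12$ is supported on $B_R(s)\times B_R(s)$ for all $s$. Then for some $s$,
\[
\big\lVert\sqrt{Y(s)}\;Q_{y(s)}\sqrt{1-Y(s)}\big\rVert\ge\tfrac12 .
\]
\end{lemma}

\begin{proof}
Outside a bounded neighbourhood of $s$ we have $Y(s)=\frac12$ and $Q_{y(s)}=0$. We may therefore replace $\Z^d$ by $\Z^d/n\Z^d$ with a large even $n$. This preserves $f$, covariance and the norm in question, and makes all spaces finite-dimensional.

A continuous covariant family of projections $\Gamma(s)$ defines a vector bundle over $\R^d/\Z^d$. It is a subbundle of the flat bundle with holonomy $\tau$. Let $\Ch(\Gamma)$ be the integer given by (T2). It is additive under direct sums, and invariant under homotopies and under conjugation by continuous covariant unitaries. For smooth $\Gamma$ it equals $\int_{[0,1]^d}\omega(\Gamma)$. Since $f\tau_v=\pm\tau_vf$, the family $f\Gamma f$ is again covariant. After smoothing, the integral formula gives $\Ch(f\Gamma f)=\Ch(\Gamma)$.

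Take $\Gamma(s):=\Pi_0+Q_{y(s)}$. Deforming $y(s)$ linearly to $s$, we find
\[
\Ch(\Gamma)=\sum_{x\in\Z^d}\int_{s\in[0,1]^d}\omega\big(\Pi((x-s)/N)\big)=\int_{\R^d}\omega(\Pi)=1 .
\]
The covariant unitary
\[
V:=\begin{bmatrix}\sqrt Y&\sqrt{1-Y}\\-\sqrt{1-Y}&\sqrt Y\end{bmatrix}
\]
commutes with $\Pi_0\oplus\Pi_0$. Writing $Q=Q_{y(s)}$, we obtain
\[
V^*(\Gamma\oplus\Pi_0)V=\begin{bmatrix}A&Z\\Z^*&fAf\end{bmatrix},\qquad A:=\Pi_0+\sqrt YQ\sqrt Y,\quad Z:=\sqrt YQ\sqrt{1-Y}.
\]
Suppose that $\norm{Z(s)}<\frac12$ for all $s$. Replace $Z$ by $tZ$ with $0\le t\le1$. The resulting hermitian matrices are at distance less than $\frac12$ from a projection, so $\frac12$ is never an eigenvalue. Their spectral projections above $\frac12$ form a homotopy from $V^*(\Gamma\oplus\Pi_0)V$ to $\Gamma'\oplus f\Gamma'f$, where $\Gamma':=\mathbf 1_{(1/2,\infty)}(A)$. As $\Ch(\Pi_0)=0$, we conclude that $1=2\,\Ch(\Gamma')$. This contradicts (T2).
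\end{proof}

Call a finite configuration $H'$ \emph{regular} if there is an orthogonal projection $P'$ on $\ell^2(\Z^d)$ such that, for all $x\in B_L$,
\begin{equation}\label{regular}
\sum_{z:\,|z-x|>N^{1/(d+2)}}|P'_{zx}|^2\le N^{-d-1}
\qquad\text{and}\qquad
\norm{(\rho(H')-P')\delta_x}^2\le8N^{-d-1}.
\end{equation}
For an integer $M\ge1$ let $\mathcal G_M$ be the grid of closed cubes $(a+[0,1]^d)/M$, $a\in\Z^d$. It is essential that in the next lemma the threshold for $N$ does not depend on $M$.

\begin{lemma}\label{lem:grid}
Let $N\ge N_0(d)$ and $M\ge1$. Suppose that finite configurations $H_\square$, $\square\in\mathcal G_M$, satisfy:
\begin{itemize}
\item[(a)] $H_{\square+v}=\tau_vH_\square\tau_v^*$ for all $v\in\Z^d$;
\item[(b)] if $\square\cap\square'\neq\emptyset$, then $H_\square$ and $H_{\square'}$ differ on at most $d+1$ edges.
\end{itemize}
Then $H_\square$ fails to be regular for some $\square\subset[0,1]^d$.
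\end{lemma}

\begin{proof}
Suppose that all these configurations are regular, and put $Y_\square:=\rho(H_\square)$. We construct maps $y$ and $Y$ which contradict Lemma \ref{lem:parity}.

\emph{Step 1: the places where the family jumps.} Let $\sigma$ be a face of the grid of dimension less than $d$. Call $x\in\Z^d$ bad for $\sigma$ if
\[
\norm{(Y_\square-Y_{\square'})\chi_{B_{N+1}(x)}}>\tfrac1{200}\qquad\text{for some cubes }\square,\square'\supset\sigma .
\]
By (b) and Lemma \ref{lem:rank}(ii) we have $\norm{Y_\square-Y_{\square'}}_2^2\le2(d+1)k$. Hence at most $C(d)kN^d$ points are bad for $\sigma$.

By a box we mean a product of compact intervals. Start from the boxes $x+[-1,1]^d$ with $x$ bad for $\sigma$. As long as two boxes intersect, replace them by the smallest box containing both. This ends with a union $Z_\sigma$ of pairwise disjoint boxes. The sum of the diameters never increases, so each final box has diameter at most $\Delta:=C(d)kN^d$.

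By induction on the merging steps, $Z_\sigma$ is contained in every finite union of disjoint boxes that contains the initial ones. So it does not depend on the order of merging, and
\begin{equation}\label{mono}
Z_{\sigma+v}=Z_\sigma+v,\qquad\qquad Z_\sigma\subset Z_{\sigma'}\quad\text{if }\sigma'\subset\sigma .
\end{equation}

\emph{Step 2: avoiding these places.} We construct a continuous map $y$ with $y(s+v)=y(s)+v$ such that
\begin{equation}\label{avoid}
|y(s)-s|\le d\Delta,\qquad y(\sigma)\cap\mathrm{int}\,Z_\sigma=\emptyset\quad\text{whenever }\dim\sigma<d .
\end{equation}
We proceed by induction on the dimension of the faces, with radial projections as in \cite{FF}. We treat one face in each $\Z^d$-orbit and extend by translation.

At a vertex $s$ put $y(s):=s$, unless $s$ lies in the interior of a box of $Z_{\{s\}}$. In that case let $y(s)$ be a boundary point of the box.

Next let $1\le\dim\sigma<d$, and suppose that $y$ is defined and Lipschitz on $\partial\sigma$. By \eqref{mono} it avoids $\mathrm{int}\,Z_\sigma$ there. Extend $y(s)-s$ to $\sigma$ linearly along rays from the centre of $\sigma$, with the value zero at the centre. The extension is Lipschitz and $\dim\sigma<d$, so $y(\sigma)$ is a compact set of measure zero. In each box of $Z_\sigma$ choose an interior point outside $y(\sigma)$, and project the part of $y(\sigma)$ in this box radially from that point to the boundary of the box. The new map is Lipschitz, is unchanged on $\partial\sigma$, and avoids $\mathrm{int}\,Z_\sigma$. No value has moved by more than $\Delta$.

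On the $d$-dimensional cubes we only perform the linear extension. This proves \eqref{avoid}.

\emph{Step 3: a continuous family.} By uniform continuity there is $0<\varepsilon<1/(2M)$ such that $|s-s'|\le\varepsilon$ implies $|y(s)-y(s')|\le\frac12$. Take a continuous partition of unity $\lambda_\square$, invariant under translations of the grid, with $\lambda_\square$ supported in the $\varepsilon$-neighbourhood of $\square$. Then
\[
Y(s):=\sum_\square\lambda_\square(s)Y_\square
\]
satisfies the hypotheses of Lemma \ref{lem:parity}.

Fix $s\in\square\subset[0,1]^d$, and write $\chi:=\chi_{B_N(y(s))}$, $Y:=Y(s)$ and $Q:=Q_{y(s)}$. Suppose that several cubes lie within distance $\varepsilon$ of $s$. Then they share a face $\sigma$ of dimension less than $d$, which contains a point $s'$ with $|s-s'|\le\varepsilon$. By \eqref{avoid}, a lattice point $x$ nearest to $y(s')$ is not bad for $\sigma$. Moreover $B_N(y(s))\subset B_{N+1}(x)$. So in all cases $\norm{(Y-Y_\square)\chi}\le\frac1{200}$.

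Let $P'$ be the projection associated with $H_\square$ by \eqref{regular}. Since $\Delta\le C(d)N^{2d+3}$, we have $B_N(y(s))\subset B_L$ for large $N$. Hence $\norm{(Y_\square-P')\chi}_2^2\le C(d)/N$, and
\begin{equation}\label{close}
\norm{(Y-P')\chi}\le\tfrac1{100}\,.
\end{equation}

\emph{Step 4: the contradiction.} As $P'(1-P')=0$, the bound \eqref{close} gives $\norm{\chi Y(1-Y)\chi}\le\frac3{100}$. Using $(\sqrt t-t)^2\le t(1-t)$ on $[0,1]$, we get
\[
\norm{(\sqrt Y-P')\chi}\le\tfrac1{100}+\sqrt{\tfrac3{100}}<\tfrac15,\qquad\text{and likewise}\qquad\norm{(\sqrt{1-Y}-(1-P'))\chi}<\tfrac15 .
\]
Since $Q=\chi Q\chi$, it follows that
\[
\norm{\sqrt YQ\sqrt{1-Y}}\le\tfrac25+\norm{P'Q(1-P')}\le\tfrac25+\norm{[P',Q]} .
\]
Split $[P',Q]$ into the entries at distance at most $m_0:=N^{1/(d+2)}$ from the diagonal and the rest. The entries of the first part are $O(m_0/N)$, so by Schur's test its norm is $O(m_0^{d+1}/N)=o(1)$. By \eqref{regular} the second part has squared Hilbert--Schmidt norm $O(N^d\cdot N^{-d-1})=o(1)$.

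Thus $\norm{\sqrt YQ\sqrt{1-Y}}<\frac12$ for all $s\in[0,1]^d$, and by covariance for all $s$. This contradicts Lemma \ref{lem:parity}.
\end{proof}

\section{Splicing independent copies of $H$}\label{sec:fam}

We now show that either $P$ has a long tail or there are exponentially small energies. Assumption (A3) is not used here.

\begin{proposition}\label{prop:alt}
Let $d$ be even and assume (A1) and (A2). There is an integer $D=D(d)$ such that, for all large $N$,
\begin{equation}\label{alt}
\Prob\Big\{\sum_{|x|>N^{1/(d+2)}}|P_{x0}|^2\ge N^{-d-1}\Big\}+\Prob\big\{F_{00}(2^{-\mu})\ge N^{-d-1}\big\}\ \ge\ N^{-D}.
\end{equation}
\end{proposition}

\begin{proof}
Put $A:=d^2+2d+2$, and define scales by $R_0:=L$ and $R_{i+1}:=R_i^A$ for $0\le i\le d$. Let $D:=(2d+4)A^{d+1}$, so that $R_{d+1}=N^D$. Assuming that \eqref{alt} fails, we construct a family which contradicts Lemma \ref{lem:grid}. The construction is modelled on Milnor's join \cite{Mi}.

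\emph{Step 1: spliced matrices.} Enumerate the edges so that, for every integer $R$, those contained in $B_R$ form an initial segment. Let $e(R)\le CR^d$ be its length. Let $\mathcal E_n$ be the set of the first $n$ edges, and $\mathcal E_\infty$ the set of all edges.

Take independent copies $H^0,\dots,H^d$ of $H$. For $\mathbf v\in(\Z^d)^{d+1}$ and $\mathbf n\in\{0,1,\dots,\infty\}^{d+1}$ define a hermitian matrix $H[\mathbf v,\mathbf n]$ as follows. On a given edge it has the entry of $\tau_{v_j}H^j\tau_{v_j}^*$, where $j$ is the least index such that the edge belongs to $v_j+\mathcal E_{n_j}$. If there is no such index, the entry is zero.

If all $n_j$ are finite, this is a finite configuration. If some $n_j$ is infinite, it has the same law as $H$.

\emph{Step 2: the family.} Let $M':=2e(R_{d+1})$ and $M:=(d+1)M'$. For the cube $\square=(a+[0,1]^d)/M$ and for $0\le j\le d$, write
\[
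a+jM'(1,\dots,1)=Mv_j+b_j,\qquad v_j\in\Z^d,\quad b_j\in\{0,\dots,M-1\}^d,
\]
and put
\[
n_j:=\min_{1\le l\le d}\ \min\{b_{j,l},\,M-1-b_{j,l}\},\qquad H_\square:=H[\mathbf v,\mathbf n].
\]
Translating $\square$ by $v\in\Z^d$ adds $v$ to every $v_j$ and leaves $\mathbf n$ unchanged. This gives property (a) of Lemma \ref{lem:grid}. For two intersecting cubes the values of $n_j$ differ by at most one, and the values of $v_j$ agree unless $n_j=0$ for both cubes. This gives (b).

Moreover,
\begin{equation}\label{large}
\max_jn_j\ge e(R_{d+1})\qquad\text{for every cube.}
\end{equation}
Indeed, the residues $b$ with $\min\{b,M-1-b\}<M'/2$ form a cyclic interval of length $M'$. For each coordinate $l$ there is thus exactly one $j$ for which $b_{j,l}$ is such a residue. There are $d$ coordinates and $d+1$ indices $j$, so some index is left over.

\emph{Step 3: comparison with matrices distributed as $H$.} For $0\le i\le d$, a \emph{reference matrix of level $i$} is a matrix $H[\mathbf v,\mathbf n]$ such that all $v_j\in\{0,1\}^d$, each $n_j$ is either infinite or less than $e(R_i)$, and at least one $n_j$ is infinite. There are at most $CR_i^{d(d+1)}$ of them, and each has the law of $H$.

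Let $\square\subset[0,1]^d$, so that all $v_j\in\{0,1\}^d$. By \eqref{large}, one of the $d+1$ intervals $[e(R_i),e(R_{i+1}))$, $0\le i\le d$, contains none of the $n_j$. For this $i$, replace every $n_j\ge e(R_{i+1})$ by $\infty$. We obtain a reference matrix of level $i$ which agrees with $H_\square$ on all edges in $B_{R_{i+1}-1}$. In particular they agree on $B_{R_{i+1}/2}(x)$ for every $x\in B_L$.

\emph{Step 4: the union bound.} For a reference matrix $\widehat H$ of level $i$ and a point $x\in B_L$, consider the four conditions
\begin{equation}\label{four}
\begin{gathered}
\sum_{z:\,|z-x|>N^{1/(d+2)}}|\widehat P_{zx}|^2\le N^{-d-1},\qquad \widehat F_{xx}(2^{-\mu})\le N^{-d-1},\\
\norm{\widehat H\delta_x}\le N,\qquad \beta_{R_{i+1}/2}(x;\widehat H)\le N^{-d-1},
\end{gathered}
\end{equation}
where $\widehat P$ and $\widehat F$ are formed from $\widehat H$. By the failure of \eqref{alt} and by (A1), the probability that one of the first three is violated is at most $CN^{-D}\le C/R_{i+1}$. By Lemma \ref{lem:rank}(iii), the last is violated with probability at most $CkN^{d+1}/R_{i+1}\le CR_i/R_{i+1}$.

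So \eqref{four} fails with probability at most $CR_i^{1-A}$. The number of pairs $(\widehat H,x)$ of level $i$ is at most $CR_i^{d(d+1)+d}=CR_i^{A-2}$. For large $N$ there is therefore a realization of $H^0,\dots,H^d$ for which \eqref{four} holds for all pairs of all levels.

Fix this realization. Let $\square\subset[0,1]^d$, and let $\widehat H$ be its reference matrix from Step 3. By \eqref{four} and Lemma \ref{lem:rank}(i), for all $x\in B_L$,
\[
\norm{(\rho(H_\square)-\widehat P)\delta_x}^2\le2\beta_{R_{i+1}/2}(x;\widehat H)+2\norm{(\rho(\widehat H)-\widehat P)\delta_x}^2\le8N^{-d-1}.
\]
Hence $H_\square$ is regular, with $P'=\widehat P$. This contradicts Lemma \ref{lem:grid}.
\end{proof}

\section{Excluding exponentially small energies}\label{sec:deep}

It remains to bound the second probability in \eqref{alt} in terms of $\Theta$. If $P$ decays quickly, then a state of very low energy on the even sites has a partner nearby on the odd sites. By Lemma \ref{lem:edge} the two states use disjoint sets of matrix entries, so their probabilities multiply.

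We recall the inequality that expresses this. Let $\mathcal A$ and $\mathcal B$ be Borel events for finitely many independent variables. The set $\mathcal A\circ\mathcal B$ consists of the outcomes for which there are two disjoint sets of variables such that the values on the first set force $\mathcal A$, and the values on the second set force $\mathcal B$. Then
\begin{equation}\label{BKR}
\Prob(\mathcal A\circ\mathcal B)\le\Prob(\mathcal A)\,\Prob(\mathcal B).
\end{equation}
This was conjectured in \cite{BK}, proved for variables with finitely many values in \cite{Re}, and extended to continuous variables in \cite{AGH}. It applies to complex entries because each of them is a Borel function of a uniform variable.

\begin{lemma}\label{lem:product}
Assume (A1)--(A3), and put $\gamma:=\alpha/(2d+4)$. Let $\eta>0$ be sufficiently small, let $\lambda>\eta^{1/2}$, and let $z$ be an odd site with $|z|\le\eta^{-\gamma}/2$. Then
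\[
\Prob\{F_{00}(\eta)\ge\lambda,\ F_{zz}(\eta)\ge\lambda\}\le\Prob\{F_{00}(\eta^{\gamma/3})\ge\lambda/2\}^2+C\eta^\gamma .
\]
\end{lemma}

\begin{proof}
Put $r:=\eta^{-\gamma}$ and $\eta':=r^{-1/3}=\eta^{\gamma/3}$. For $x\in\{0,z\}$ let $\mathcal A_x$ be the event that some vector $w$ supported in $B_r$ satisfies
\[
\norm w\le1,\qquad\norm{Hw}\le\eta',\qquad|w(x)|^2\ge\lambda .
\]
This is a closed condition on finitely many entries. By the Cauchy--Schwarz inequality,
\[
|w(x)|^2\le F_{xx}(\eta')\,\big(\norm w^2+\eta'^{-2}\norm{Hw}^2\big).
\]
Hence $\Prob(\mathcal A_x)\le\Prob\{F_{00}(\eta')\ge\lambda/2\}$.

Write $F=F(\eta)$. Let $\Omega$ be the event that $K_{2r}\le r^{1/2}$ and that $F_{yy}F_{y'y'}\le\eta$ for all edges $\{y,y'\}\subset B_r$. By \eqref{K} and Lemma \ref{lem:edge},
\[
\Prob(\Omega^c)\le C/r+Cr^d\eta^{\alpha/2}\le C/r .
\]
In view of \eqref{BKR}, it suffices to show that $\mathcal A_0\circ\mathcal A_z$ occurs whenever $\Omega$ holds and $F_{00},F_{zz}\ge\lambda$.

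In that case the set $\Sigma:=\{y\in B_r:F_{yy}>\eta^{1/2}\}$ contains $0$ and $z$, and it contains no edge. For $x\in\{0,z\}$ let $u_x:=F\delta_x/\sqrt{F_{xx}}$. Since $F$ commutes with $f$, this vector is supported on the sites with the parity of $x$. Furthermore,
\[
\norm{u_x}^2+\eta^{-2}\norm{Hu_x}^2=1,\qquad|u_x(x)|^2=F_{xx},\qquad|u_x(y)|^2\le F_{yy}.
\]
Put $w_x:=\chi_\Sigma\varrho_ru_x$. Then $\norm{w_x}\le1$, $|w_x(x)|^2\ge\lambda$ and $\norm{w_x-\varrho_ru_x}\le|B_r|^{1/2}\eta^{1/4}$. For small $\eta$ it follows that
\begin{align*}
\norm{Hw_x}&\le\norm{Hu_x}+\norm{[H,\varrho_r]}+\norm{H\chi_{B_r}}\,|B_r|^{1/2}\eta^{1/4}\\
&\le\eta+Cr^{-1/2}+Cr^{(d+1)/2}\eta^{1/4}\ \le\ Cr^{-1/2}\ \le\ \eta' .
\end{align*}
The vector $w_x$ remains a witness for $\mathcal A_x$ under any change of the entries on edges that do not meet its support. The supports of $w_0$ and $w_z$ are disjoint subsets of $\Sigma$, so no edge meets both. Thus $\mathcal A_0\circ\mathcal A_z$ occurs.
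\end{proof}

\begin{proposition}\label{prop:deep}
Assume (A1)--(A3). Fix an integer $J\ge1$ and put $\delta:=1/(3d(J+1))$. Then, for all large $N$,
\[
\Prob\{F_{00}(2^{-\mu})\ge N^{-d-1}\}\le2N^{-J/3}+2N^{d+2}\,\Theta(N^\delta).
\]
\end{proposition}

\begin{proof}
Let $m:=N^\delta$ and $b:=|B_m|$. For large $N$ we have $(8b)^{J+1}\le N^{1/2}$. For $0\le j\le J$ define
\[
\eta_j:=2^{-(\gamma/3)^j\mu},\qquad\lambda_j:=N^{-d-1}(8b)^{-j},\qquad p_j:=\Prob\{F_{00}(\eta_j)\ge\lambda_j\}.
\]
Lemma \ref{lem:CS} and Markov's inequality give
\begin{equation}\label{apriori}
b\,p_j\le\frac{Cb}{\lambda_j\mu}\le CN^{-1/2}\le N^{-1/3}.
\end{equation}

The operator $U:=1-2P$ is unitary and commutes with $F=F(\eta_j)$. Since $\ker H=\{0\}$, it anticommutes with $f$, so $U\delta_0$ is supported on the odd sites. Therefore
\[
F_{00}^{1/2}=\norm{F^{1/2}U\delta_0}\le\Big(\sum_{z\in B_m,\ z\text{ odd}}F_{zz}\Big)^{1/2}+\norm{\chi_{B_m^c}U\delta_0}.
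\]
The last term has second moment $4\Theta(m)$. So it exceeds $\lambda_j^{1/2}/2$ with probability at most $16\Theta(m)/\lambda_j\le N^{d+2}\Theta(m)$. Outside this event, $F_{00}\ge\lambda_j$ implies that $F_{zz}\ge\lambda_j/(4b)$ for some odd $z\in B_m$.

We apply Lemma \ref{lem:product} with $\eta=\eta_j$ and $\lambda=\lambda_j/(4b)$. Its hypotheses hold for large $N$ because $\eta_j\le\exp(-cN^{d+2})$. Summing over $z$ and using \eqref{apriori}, we get for $j<J$
\[
p_j\le b\,p_{j+1}^2+\ee^{-N}+N^{d+2}\Theta(m)\le N^{-1/3}p_{j+1}+\ee^{-N}+N^{d+2}\Theta(m).
\]
Iterating from $p_J\le1$ gives the stated bound on $p_0$.
\end{proof}

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:dyn}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $d$ is odd, place independent copies of $H$ on the layers $\Z^d\times\{j\}$ of $\Z^{d+1}$. Their direct sum satisfies (A1)--(A3) and has the same function $\Theta$. So we may assume that $d$ is even.

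Take $D$ from Proposition \ref{prop:alt}, and apply Proposition \ref{prop:deep} with $J:=3D+3$. Since $\delta\le1/(d+2)$, Markov's inequality bounds the first probability in \eqref{alt} by $N^{d+1}\Theta(N^\delta)$. Hence
\[
N^{-D}\le2N^{-D-1}+3N^{d+2}\,\Theta(N^\delta),
\]
and so $\Theta(N^\delta)\ge N^{-D-d-3}$ for all large integers $N$. As $\Theta$ is non-increasing, \eqref{main} follows with $q:=(D+d+3)/\delta$. This number depends only on $d$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dyn}]
For a random vector $\psi$ put $[\psi]_m:=(\E\sum_{|x|>m}|\psi(x)|^2)^{1/2}$. We first show that for each fixed $n\ge1$ and all large $m$,
\begin{equation}\label{speed}
[\ee^{-\ii tH}\delta_0]_m\le C_n|t|^nm^{d/2-n}\qquad\text{for all }t\in\R .
\end{equation}
Let $w_0:=1$. For $1\le j\le n$ let $w_j:\Z^d\to[0,1]$ vanish on $B_{(2j-1)m/(2n)}$, equal $1$ outside $B_{jm/n}$, and have Lipschitz constant $2n/m$. For large $m$ we have $[H,w_j]=[H,w_j]w_{j-1}$ and $\norm{[H,w_j]}\le C_nK_{2m}/m$. Duhamel's formula gives
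\[
\norm{w_j\ee^{-\ii tH}\delta_0}\le\frac{C_nK_{2m}}m\,\Big|\int_0^t\norm{w_{j-1}\ee^{-\ii t'H}\delta_0}\,\dd t'\Big| .
\]
Iterating this and using \eqref{K}, we obtain \eqref{speed}.

Let $\varphi=1$ on $[-\varepsilon,\varepsilon]$. Choose a smooth function $\vartheta:\R\to[0,1]$ which equals $1$ on $(-\infty,-\varepsilon]$ and $0$ on $[0,\infty)$. Then $\Psi(E):=\vartheta(2E)-\vartheta(E)$ is supported in $[-\varepsilon,0]$. With $J:=\lfloor\frac12\log_2T\rfloor$ we decompose
\[
P=\vartheta(H)+\sum_{j=0}^{J-1}\Psi(2^jH)+\big(P-\vartheta(2^JH)\big)
\]
and estimate the three parts in turn.

We can write $\vartheta(E)=\int\xi(t)\,t^{-1}(\ee^{-\ii tE}-1)\,\dd t$ with a Schwartz function $\xi$. So \eqref{speed} gives $[\vartheta(H)\delta_0]_m\le Cm^{-q}$.

Let $a:=\sup_{0\le t\le T}[\psi_t]_m$. Since $\varphi$ is even, $\psi_{-t}=f\psi_t$, and $a$ also bounds $[\psi_t]_m$ for $-T\le t\le0$. We have $\Psi(2^jH)\delta_0=\int\widehat\Psi(t)\,\psi_{2^jt}\,\dd t$ with a Schwartz function $\widehat\Psi$. Splitting the integral at $|t|=\sqrt T$ gives $[\Psi(2^jH)\delta_0]_m\le Ca+C/T$ for $j<J$.

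Finally, Lemma \ref{lem:CS} gives $[(P-\vartheta(2^JH))\delta_0]_m^2\le\nu([-2^{-J}\varepsilon,0])\le C/J$.

Together with Theorem \ref{thm:main}, these bounds yield
\[
c\,m^{-q/2}\le[P\delta_0]_m\le Cm^{-q}+CJa+CJ^{-1/2}.
\]
Choose $m:=(c_0J)^{1/q}$ with a sufficiently small constant $c_0>0$. For large $T$ we conclude that $a\ge cJ^{-3/2}$. The supremum in the corollary is at least $m^pa^2\ge cJ^{p/q-3}$, as claimed.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AG} M. Aizenman and G. M. Graf, Localization bounds for an electron gas, \emph{J. Phys. A} 31 (1998), 6783--6806.
\bibitem{AM} M. Aizenman and S. Molchanov, Localization at large disorder and at extreme energies: an elementary derivation, \emph{Comm. Math. Phys.} 157 (1993), 245--278.
\bibitem{AEK} O. Ajanki, L. Erd\H{o}s and T. Kr\"uger, Local semicircle law with imprimitive variance matrix, \emph{Electron. Commun. Probab.} 19 (2014), no. 33.
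\bibitem{AGH} R. Arratia, S. Garibaldi and A. W. Hales, The van den Berg--Kesten--Reimer operator and inequality for infinite spaces, \emph{Bernoulli} 24 (2018), 433--448.
\bibitem{AH} M. F. Atiyah and F. Hirzebruch, Vector bundles and homogeneous spaces, \emph{Proc. Sympos. Pure Math.} 3 (1961), 7--38.
\bibitem{AS} M. F. Atiyah and I. M. Singer, The index of elliptic operators III, \emph{Ann. of Math.} 87 (1968), 546--604.
\bibitem{BK} J. van den Berg and H. Kesten, Inequalities with applications to percolation and reliability, \emph{J. Appl. Probab.} 22 (1985), 556--569.
\bibitem{BMSA} P. W. Brouwer, C. Mudry, B. D. Simons and A. Altland, Delocalization in coupled one-dimensional chains, \emph{Phys. Rev. Lett.} 81 (1998), 862--865.
\bibitem{CS} W. Craig and B. Simon, Log H\"older continuity of the integrated density of states for stochastic Jacobi matrices, \emph{Comm. Math. Phys.} 90 (1983), 207--218.
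\bibitem{Dy} F. J. Dyson, The dynamics of a disordered linear chain, \emph{Phys. Rev.} 92 (1953), 1331--1338.
\bibitem{EH} L. Erd\H{o}s and D. Hasler, Anderson localization for random magnetic Laplacian on $\Z^2$, arXiv:1101.2139.
\bibitem{EKYY} L. Erd\H{o}s, A. Knowles, H.-T. Yau and J. Yin, The local semicircle law for a general class of random matrices, \emph{Electron. J. Probab.} 18 (2013), no. 59.
\bibitem{EL} R. Exel and T. A. Loring, Invariants of almost commuting unitaries, \emph{J. Funct. Anal.} 95 (1991), 364--376.
\bibitem{FC} M. Fabrizio and C. Castellani, Anderson localization in bipartite lattices, arXiv:cond-mat/0002328.
\bibitem{FF} H. Federer and W. H. Fleming, Normal and integral currents, \emph{Ann. of Math.} 72 (1960), 458--520.
\bibitem{FHEA} I. C. Fulga, B. van Heck, J. M. Edge and A. R. Akhmerov, Statistical topological insulators, \emph{Phys. Rev. B} 89 (2014), 155424.
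\bibitem{Ga} R. Gade, Anderson localization for sublattice models, \emph{Nuclear Phys. B} 398 (1993), 499--515.
\bibitem{GW} R. Gade and F. Wegner, The $n=0$ replica limit of $U(n)$ and $U(n)/SO(n)$ models, \emph{Nuclear Phys. B} 360 (1991), 213--218.
\bibitem{GKS} F. Germinet, A. Klein and J. H. Schenker, Dynamical delocalization in random Landau Hamiltonians, \emph{Ann. of Math.} 166 (2007), 215--244.
\bibitem{LSM} E. Lieb, T. Schultz and D. Mattis, Two soluble models of an antiferromagnetic chain, \emph{Ann. Physics} 16 (1961), 407--466.
\bibitem{MSB} D. Markovic and H. Schulz-Baldes, Logarithmic transport at topological phase transitions of one-dimensional chiral quantum systems, arXiv:2609.28688.
\bibitem{Mi} J. Milnor, Construction of universal bundles II, \emph{Ann. of Math.} 63 (1956), 430--436.
\bibitem{Ne} D. J. Newman, Rational approximation to $|x|$, \emph{Michigan Math. J.} 11 (1964), 11--14.
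\bibitem{OAI} OpenAI, Absolutely continuous spectrum for weak-disorder Anderson models in dimensions at least three, preprint (2026), github.com/openai/math.
\bibitem{PRR} G. Panati, C. Rojas-Molina and V. Rossi, Dynamical delocalization in disordered 2D Chern insulators, arXiv:2604.27194.
\bibitem{Sch} J. Schenker, Eigenvector localization for random band matrices with power law band width, \emph{Comm. Math. Phys.} 290 (2009), 1065--1097.
\bibitem{Sh} J. Shapiro, Incomplete localization for disordered chiral strips, arXiv:2108.10978.
\end{thebibliography}

\end{document}
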